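# Spurious Maxima of the Likelihood from Grouped Multivariate Data

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Independent observations from a regular natural exponential family are each known only to lie in a convex set. We ask which families guarantee, whatever sets are reported, that every fixed point of the EM algorithm is a global maximum of the likelihood. In two or more dimensions, among families that have a density or a discrete support, only two do so: the normal with known covariance matrix and the single-trial multinomial. Each of the others admits a finite sample for which the algorithm converges, from an open set of starting values, to a local maximum that is not global. Examples include independent Poisson or gamma variables, and the multivariate normal with known covariance matrix under any non-trivial truncation.

*Keywords*: EM ALGORITHM; GROUPED DATA; EXPONENTIAL FAMILY; MULTIPLE MAXIMA; CHARACTERIZATION OF THE NORMAL DISTRIBUTION

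## 1. INTRODUCTION

This paper asks when the complete-data model alone protects the EM algorithm of Dempster, Laird and Rubin (1977) from spurious maxima. Opening the discussion of their paper, Beale asked when a limit of the algorithm must be a global maximum. We study this question for grouped and censored data, where each observation $z$ is replaced by a convex set containing it. The set may be a rectangle, one side of a threshold or a cell of a finer partition, and it may vary between units.

A small example shows what can go wrong. Each of 40 units carries two independent Poisson counts $(z_1,z_2)$ with means $(\lambda_1,\lambda_2)$. Eight units are fully observed, with totals 12 and 7. For the other 32 it is known only that $z_1+2z_2=2$. Apart from a constant, the log-likelihood is

$$L=-40(\lambda_1+\lambda_2)+12\log\lambda_1+7\log\lambda_2+32\log(\tfrac12\lambda_1^2+\lambda_2). \tag{1.1}$$

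The E-step finds the expected number $u$ of the 32 units with $z=(2,0)$, and the M-step averages the completed counts:

$$u=\frac{32\lambda_1^2}{\lambda_1^2+2\lambda_2},\qquad (\lambda_1,\lambda_2)\leftarrow\Big(\frac{12+2u}{40},\ \frac{39-u}{40}\Big). \tag{1.2}$$

The fixed points satisfy $(u-4)(u-12)(u-24)=0$ and are shown in Table 1. Every run whose first value of $u$ is below 12 converges to the lower of the two maxima.

TABLE 1

*Fixed points of the EM algorithm for two Poisson counts*

| $u$ | $\lambda_1$ | $\lambda_2$ | $L$ | Local rate | Type |
|---|---|---|---|---|---|
| 4 | 0·500 | 0·875 | −64·252 | 4/5 | local maximum |
| 12 | 0·900 | 0·675 | −64·553 | 10/9 | saddle point |
| 24 | 1·500 | 0·375 | −64·025 | 4/5 | global maximum |

Two families are known to be free of this difficulty. For the multinomial, the log-likelihood is concave in the category probabilities. For the normal with known covariance matrix, it is concave in the mean by a theorem of Prékopa (1973). Concavity results for grouped data were developed by Pratt (1981) and Burridge (1981, 1982), and they underlie the recent algorithms of Fotakis *et al.* (2021) and Kalavasis *et al.* (2026). Multiple solutions in particular incomplete-data models were noted by Haberman (1974), by Murray in the discussion of Dempster *et al.* (1977), and by Hoşten and Sullivant (2007). We know of no earlier converse to the concavity results for multivariate grouping.

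We prove that there is no third family among regular natural exponential families of dimension at least two that have a density or a discrete support. No smoothness, log-concavity or independence of coordinates is assumed. The restriction on dimension is essential, since on the line every family with a log-concave density is free of spurious maxima.

Section 2 gives definitions. Section 3 shows that the absence of spurious maxima forces an affine bound on conditional variances. Section 4 finds the families which obey that bound, and Section 5 gives examples.

## 2. DEFINITIONS

Let $\mu$ be a measure on $\mathbb R^r$, not concentrated on a hyperplane. Except in Section 5.3, we take $r\geqslant2$. One complete observation $Z$ has distribution

$$P_\phi(dz)=\exp(\phi\cdot z)\,\mu(dz)/a(\phi). \tag{2.1}$$

We assume throughout that the family is *regular*, meaning that $\Omega=\{\phi:a(\phi)<\infty\}$ is non-empty and open. Let $S$ be the support of $\mu$ and $C$ its closed convex hull. Let $m$ and $V$ be the mean and covariance matrix of $Z$. The map $\phi\mapsto m$ is a diffeomorphism from $\Omega$ onto the interior of $C$ (Brown, 1986, Theorem 3.6), so we may place $m$ at any interior point.

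The family is *continuous* if $\mu$ has a Lebesgue density, and *discrete* if every bounded set contains only finitely many points of $S$. It is *normal* if it consists of the normal distributions with one fixed covariance matrix. It is *multinomial* if $S$ has exactly $r+1$ points. These properties, and those below, are unaffected by affine changes of coordinates.

A *cell* is a convex Borel set $K$ with $\mu(K)>0$. It is *polyhedral* if it is an intersection of finitely many open or closed half-spaces; the whole space is included. A *sample* is a finite list of cells $K_1,\ldots,K_n$, with repetitions allowed. Its log-likelihood is

$$L(\phi)=\sum_{i=1}^n\ell_{K_i}(\phi),\qquad \ell_K(\phi)=\log P_\phi(K). \tag{2.2}$$

Write $m_K$ and $V_K$ for the mean and covariance matrix of $Z$ given $Z\in K$. Write $T(v)$ and $T_K(v)$ for the unconditional and conditional third cumulants of $v\cdot Z$. The formulae of Sundberg (1974) give

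$$D\ell_K=m_K-m,\qquad D^2\ell_K=V_K-V,\qquad D^3\ell_K(v,v,v)=T_K(v)-T(v). \tag{2.3}$$

The EM map $M$ sends $\phi$ to the parameter whose mean is $n^{-1}\sum m_{K_i}(\phi)$. Its fixed points are the stationary points of $L$, and at such a point

$$DM=V^{-1}\Big(n^{-1}\sum V_{K_i}\Big). \tag{2.4}$$

*Definition.* A *trap* is a point of $\Omega$ at which $DL=0$, $D^2L$ is negative definite and $L<\sup_\Omega L$.

At a trap the eigenvalues of (2.4) lie in $[0,1)$. The algorithm therefore converges to the trap from every starting value in some neighbourhood of it.

*Definition.* A *variance bound* at $(\phi,v)$, where $v\ne0$, is an affine function $b$ on $\mathbb R^r$ such that

$$b(m)=v\cdot Vv,\qquad v\cdot V_Kv\leqslant b(m_K)\quad\text{for every polyhedral cell }K. \tag{2.5}$$

The family *has variance bounds* if one exists at every $(\phi,v)$.

## 3. GENERAL PROPERTIES

We first show that a family without traps has variance bounds, and then find cells on which the bounds are attained. The section ends with a note on related arguments.

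*Lemma 1.* (a) A variance bound is non-negative on $C$.

(b) For $|v|=1$, its gradient is bounded by a constant, locally uniformly in $\phi$.

(c) The set of $\phi$ at which variance bounds exist for all $v$ is closed in $\Omega$.

*Proof.* Apply (2.5) to cubes shrinking to a point $z\in S$. This gives $b(z)\geqslant0$, and (a) follows. If $C$ contains the ball of radius $\rho$ about $m$, then (a) gives $|Db|\leqslant b(m)/\rho$, proving (b). For (c), take a convergent subsequence of bounds and pass to the limit in (2.5). ∎

The next lemma allows us to change a third derivative of the log-likelihood while keeping a stationary point degenerate.

*Lemma 2.* Suppose the family is continuous or discrete. For $\phi$ in a dense subset of $\Omega$, there are no vectors $v\neq0$, $\alpha$ and $\beta$ such that

$$T_K(v)-T(v)=\alpha\cdot(m_K-m)+\beta\cdot(V_K-V)v \tag{3.1}$$

for all polyhedral cells $K$.

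*Proof.* Suppose (3.1) holds. Shrinking $K$ to $z\in S$ gives $\alpha\cdot(z-m)=\beta\cdot Vv-T(v)$. Since $S$ lies in no hyperplane, $\alpha=0$ and $T(v)=\beta\cdot Vv$. Hence

$$T_K(v)=\beta\cdot V_Kv\quad\text{for all polyhedral cells }K. \tag{3.2}$$

In the continuous case, let $z$ be a Lebesgue point at which the density of $P_\phi$ is positive. Take $K=z+\delta\Delta$, where $\Delta$ is an $r$-simplex. As $\delta\to0$, the conditional law of $(Z-z)/\delta$ tends to the uniform law on $\Delta$. The left side of (3.2) is $O(\delta^3)$, so $\beta\cdot Av=0$, where $A$ is the covariance matrix of that uniform law. Every positive definite $A$ arises in this way, and so $\beta=0$. It follows that $v\cdot Z$ has zero third cumulant under the uniform law on every simplex. This is false when a facet of the simplex is perpendicular to $v$, since $v\cdot Z$ is then an affine function of a beta $(1,r)$ variable. Thus (3.1) holds at no $\phi$.

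In the discrete case, choose an $r$-simplex with vertices in $S$ containing as few points of $S$ as possible. It then contains only its vertices. Some triangular face has values $\xi_1,\xi_2,\xi_3$ of $v\cdot z$ which are not all equal. Let $\eta_i$ be the values of $\beta\cdot z$ and $p_i$ the probabilities at these three vertices. Put $\rho_{ij}=(p_i-p_j)/(p_i+p_j)$. For the three edges, (3.2) reads

$$(\eta_j-\eta_i)(\xi_j-\xi_i)=\rho_{ij}(\xi_j-\xi_i)^3. \tag{3.3}$$

For the triangle itself, put $p=p_1+p_2+p_3$ and $G=\prod_i(3\xi_i-\xi_1-\xi_2-\xi_3)$. Then

$$p^3T_K(v)=p_1p_2p_3G+\sum_{i<j}p_ip_j(p_i-p_j)(\xi_j-\xi_i)^3,$$

$$p^2\,\beta\cdot V_Kv=\sum_{i<j}p_ip_j(\eta_j-\eta_i)(\xi_j-\xi_i),$$

so that (3.2) and (3.3) give

$$G=\sum_{i<j}\rho_{ij}(\xi_j-\xi_i)^3. \tag{3.4}$$

If $\xi_1=\xi_2$, this requires $\rho_{13}+\rho_{23}=2$, which is impossible. By symmetry the $\xi_i$ are distinct. Writing $s=\xi_2-\xi_1$ and $t=\xi_3-\xi_2$, we deduce from (3.3) that

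$$\rho_{12}s^2+\rho_{23}t^2=\rho_{13}(s+t)^2. \tag{3.5}$$

Equations (3.4) and (3.5) say that a cubic form and a quadratic form in $(s,t)$ have a common root, so their resultant vanishes. But it does not vanish identically in the $p_i$. At $p_1:p_2:p_3=1:2:3$ the forms are proportional to

$$-35s^3-45s^2t+135st^2+81t^3\quad\text{and}\quad 5s^2+30st+9t^2,$$

and the second is irreducible over the rationals and does not divide the first.

The resultant is analytic in $(\log(p_2/p_1),\log(p_3/p_1))$, which is an affine function of $\phi$ of rank two. It is therefore non-zero on a dense open subset of $\Omega$. Intersecting these subsets over the finitely many triangular faces completes the proof. ∎

*Theorem 1.* Suppose the family is continuous or discrete. If no sample of polyhedral cells has a trap, then the family has variance bounds.

*Proof.* By Lemma 1(c) it suffices to consider $\phi$ in the dense set of Lemma 2. All derivatives are taken at this $\phi$. For real weights $w$ on finitely many polyhedral cells, put $L_w=\sum w_K\ell_K$, and call $w$ *stationary* if $DL_w=0$.

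Choose finitely many points of $S$ with $m$ interior to their convex hull, and surround them by small cubes. We may take the cubes so small that $m$ is interior to the convex hull of their means and each $V_K-V$ is negative definite. Every vector is then a non-negative combination of their gradients $m_K-m$. The cubes also carry positive stationary weights $w^0$, for which $D^2L_{w^0}$ is negative definite.

Suppose there is no variance bound at $(\phi,v)$. Consider the convex hull of the points

$$(g_K,q_K)=\big(m_K-m,\ v\cdot(V_K-V)v\big)$$

over all polyhedral cells. If this hull missed the ray $\{(0,q):q>0\}$, separation would give $\lambda q_K\leqslant\gamma\cdot g_K$ for all $K$, with $\lambda\geqslant0$ and $(\gamma,\lambda)\ne0$. The cubes exclude $\lambda=0$, and then $v\cdot Vv+\gamma\cdot(z-m)/\lambda$ would be a variance bound. Hence there are non-negative stationary weights $w^1$ for which $D^2L_{w^1}$ has a positive eigenvalue.

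Next let $H$ be a half-space with $0<P(H)<1$. The weights $P(H)$ on $H$ and $P(H^c)$ on $H^c$ are stationary, with second derivative

$$-\{P(H)/P(H^c)\}(m_H-m)(m_H-m)^{\mathrm T}. \tag{3.6}$$

The vectors $m_H-m$ span $\mathbb R^r$, because $u\cdot(m_H-m)>0$ when $H=\{u\cdot(z-m)>0\}$.

Now form a finite collection $\mathscr K$ containing:

- the cells used by $w^0$ and $w^1$;
- $r$ half-spaces with linearly independent $m_H-m$, and their complements;
- cells whose triples $(D\ell_K,D^2\ell_K,D^3\ell_K)$ span the triples of all polyhedral cells.

There are stationary weights $w^2$ positive on all of $\mathscr K$: give every cell unit weight and cancel the gradient using the cubes. For small $\varepsilon>0$, the largest eigenvalue of $D^2L_w$ changes sign along the segment from $w^0+\varepsilon w^2$ to $w^1+\varepsilon w^2$. Some positive stationary $w$ therefore makes $D^2L_w$ singular and negative semidefinite.

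Adding a term (3.6), with $m_H-m$ not orthogonal to the null space, reduces the dimension of that space by exactly one. We may thus suppose that the null space is spanned by a single vector $u$.

By Lemma 2 and the choice of $\mathscr K$, the linear functional $d\mapsto D^3L_d(u,u,u)$ is not a combination of the components of $DL_d$ and $(D^2L_d)u$. Hence there are signed weights $d$ on $\mathscr K$ with

$$DL_d=0,\qquad (D^2L_d)u=0,\qquad D^3L_d(u,u,u)\neq0.$$

Adding a small multiple of $d$ if necessary, we obtain $D^3L_w(u,u,u)\ne0$. The weights remain positive and stationary, and $D^2L_w$ remains negative semidefinite with null vector $u$. By Taylor's theorem along $u$, some $\phi'$ has $L_w(\phi')>L_w(\phi)$.

Adding a small positive multiple of $w^0$ preserves this inequality and makes the second derivative negative definite. By the implicit function theorem, all nearby weights have a non-degenerate local maximum near $\phi$ whose value is below that at $\phi'$. Take rational weights and clear denominators. The result is a sample with a trap, contrary to assumption. ∎

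From now on, given $\phi$, $v$ and a variance bound $b$, we write $\xi(z)=v\cdot(z-m)$. We abbreviate $E\{f(Z)1_K(Z)\}$ to $E(f;K)$. Then (2.5) becomes

$$E(\xi^2-b)=0,\qquad E(\xi^2-b;K)\leqslant \{E(\xi;K)\}^2/P(K). \tag{3.7}$$

*Definition.* A polyhedral cell is *balanced* for $(\phi,v)$ if it belongs to a finite partition of $\mathbb R^r$ into polyhedra $K_j$, each satisfying $E(\xi;K_j)=0$.

*Lemma 3.* (a) If $K$ is balanced, then $E(\xi^2-b;K)=0$.

(b) For any $\phi$, a cell which is an intersection of at most $r-1$ half-spaces is balanced for some $v\neq0$.

*Proof.* By (3.7), the numbers $E(\xi^2-b;K_j)$ are non-positive and sum to zero. This proves (a).

For (b), complete $K=H_1\cap\cdots\cap H_k$ to a partition by the $k$ sets $(H_1\cap\cdots\cap H_{j-1})\setminus H_j$. The $k+1$ vectors $E(Z-m;K_j)$ sum to zero, so they span at most $r-1$ dimensions. Choose $v$ orthogonal to them. ∎

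Let $S_K$ be the support of $\mu$ restricted to $K$, and let $C_K$ be its closed convex hull.

*Lemma 4.* Every extreme point of $C_K$ lies in $S_K$. If $K$ is balanced, then:

(a) $b(z)=0$ at every extreme point $z$ of $C_K$ with $\xi(z)=0$;

(b) if $C_K$ is bounded and $|\xi|\leqslant R$ on it, then $0\leqslant b\leqslant2R^2$ on $C_K$.

*Proof.* An extreme point $z$ is not in the convex hull of the points of $C_K$ at distance $\varepsilon$ from it. Hence some open half-space $H$ contains $z$ and meets $C_K$ only within distance $\varepsilon$ of $z$. The set $A=K\cap H$ has positive probability, since otherwise $C_K\subset H^c$. As $\varepsilon$ is arbitrary, $z\in S_K$.

If $K$ is balanced, Lemma 3(a) gives $E(b-\xi^2;A)=E(\xi^2-b;K\setminus A)$. Also $E(\xi;K\setminus A)=-E(\xi;A)$. Applying (3.7) to $K\setminus A$, we obtain

$$E(b\mid A)\leqslant E(\xi^2\mid A)+|E(\xi\mid A)|\,|E(\xi\mid K\setminus A)|, \tag{3.8}$$

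where the last term is absent if $P(K\setminus A)=0$.

Let $\varepsilon\to0$. Unless $C_K=\{z\}$, the probability of $K\setminus A$ stays away from zero, so the last factor is bounded. Thus $\xi(z)=0$ implies $b(z)\leqslant0$, and (a) follows from Lemma 1(a). Under the conditions of (b), the right side of (3.8) is at most $2R^2$. Hence $b\leqslant2R^2$ at every extreme point, and so throughout $C_K$. ∎

The separation step in Theorem 1 is of a kind familiar in the theory of functions whose stationary points are global optima (Craven and Glover, 1985). Cutting a space into convex pieces on which a given function has mean zero goes back to Payne and Weinberger (1960); see also Lovász and Simonovits (1993). For the normal family, Kalavasis *et al.* (2026) use variance reduction inequalities to identify the convex partitions that lose identifiability. Here the family is unknown, and the cases of equality are used to identify it.

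## 4. THE FAMILIES WITHOUT TRAPS

*Theorem 2.* Let $r\geqslant2$, and suppose the regular family (2.1) is continuous or discrete. The following are equivalent.

(i) For every sample, every stationary point of $L$ is a global maximum.

(ii) No sample of polyhedral cells has a trap.

(iii) The family has variance bounds.

(iv) The family is normal or multinomial.

The main task is to pass from (iii) to (iv). Lemmas 5–9 all assume (iii), and the proof is completed in Section 4.4.

### 4.1. *Discrete Families*

*Lemma 5.* If the family is discrete, then $S$ is finite.

*Proof.* Fix $\phi$ and put the origin at $m$. If $S$ is infinite, choose $z_j\in S$ with $|z_j|\to\infty$ and $z_j/|z_j|\to e$. Their probabilities $p_j$ are positive and tend to zero.

Fix a unit vector $u$ orthogonal to $e$. There are hyperplanes through $0$ and $z_j$ with unit normals tending to $u$. Since $S$ is countable, arbitrarily small rotations about $z_j$ give hyperplanes $\{u_j\cdot z=s_j\}$ which meet $S$ only at $z_j$, with $u_j\to u$ and $s_j\to0$.

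Put $H_j=\{u_j\cdot z>s_j\}$ and $c_j=E(Z;H_j)$. Then $P(H_j)$ stays away from zero, the $c_j$ are bounded, and

$$u_j\cdot c_j\to E(u\cdot Z)_+>0,\qquad u_j\cdot e\to0.$$

The line spanned by $c_j$ therefore stays away from $e$. We can choose unit vectors $v_j$ orthogonal to $c_j$ with $v_j\cdot e$ bounded away from zero. Let $\xi_j$ and $b_j$ correspond to $v_j$.

The half-space $H_j$ is balanced, and its closure adds only the atom $z_j$. Applying Lemma 3(a) to $H_j$ and (3.7) to its closure gives

$$\xi_j(z_j)^2\{1-p_j/P(H_j)\}\leqslant b_j(z_j). \tag{4.1}$$

The left side is of order $|z_j|^2$. The right side is $O(|z_j|)$ by Lemma 1(b), a contradiction. ∎

*Lemma 6.* If $S$ is finite, the family is multinomial.

*Proof.* Choose affinely independent vertices $e_0,\ldots,e_r$ of $C$. Suppose that the hyperplane through $r$ of them meets the interior of $C$. Put $m$ on it and take $v$ perpendicular to it. By Lemma 4(a) with $K=\mathbb R^r$, the function $b$ vanishes at these $r$ vertices and hence at $m$. This contradicts $b(m)>0$. All these hyperplanes therefore support $C$, so $C$ is the simplex with vertices $e_0,\ldots,e_r$.

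Suppose $S$ has a further point. Relabel so that its barycentric coordinate at $e_0$ is positive. The convex hull of $S\setminus\{e_0\}$ then has a vertex $z$ whose coordinate at $e_0$ is positive. Since $z\ne e_0$, we may suppose that its coordinate at $e_1$ is also positive.

Suppose first that $z$ has a third positive coordinate, say at $e_2$. The centroid of $e_0,z,e_3,\ldots,e_r$ is interior to $C$. Put $m$ there, and take $v$ perpendicular to the hyperplane through these $r$ points. Let $H$ be a half-space meeting $S$ only in $e_0$. Since $\xi(e_0)=0$, both $H$ and $H^c$ are balanced. Lemma 4(a) makes $b$ vanish at all $r$ points, and again $b(m)=0$.

It remains to exclude an edge $[e_0,e_1]$ containing at least three points of $S$. Choose a coordinate $x$ along the edge so that the first three, starting from $e_0$, are at $0$, $1$ and $t>1$. Since $S$ is finite, some half-space $J$ meets $S$ in just the first two. Let $J'$ be the segment from the first to the third.

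The mean $m$ is not on the line of the edge. We can therefore choose $v$ orthogonal to $m_J-m$ such that $\xi-x$ is constant on the edge. Then $J$ is balanced, so $b(m_J)=\operatorname{var}(x\mid J)$. Since $b(e_0)\geqslant0$, the ratio $b/x$ is non-increasing along the edge. As $E(x\mid J)<E(x\mid J')$, (2.5) gives

$$\frac{\operatorname{var}(x\mid J')}{E(x\mid J')}\leqslant\frac{\operatorname{var}(x\mid J)}{E(x\mid J)}. \tag{4.2}$$

Let the three probabilities be in the ratios $1:q:q'$. The left side of (4.2) minus the right side equals

$$\frac{q+t^2q'}{q+tq'}-\frac{q+tq'}{1+q+q'}-\frac1{1+q}\ \geqslant\ tq'\Big(\frac{t-1}{q+tq'}-1\Big).$$

Since $\Omega=\mathbb R^r$, we may choose $\phi$ so that $q+tq'<t-1$. This contradicts (4.2). ∎

### 4.2. *Continuous Families: Existence of a Line*

*Lemma 7.* Suppose the family is continuous. Then $S$ contains the boundary of $C$. Consequently, if $K$ is an intersection of at most $r-1$ closed half-spaces and $K\cap C$ is bounded with non-empty interior, then $C_K=K\cap C$.

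*Proof.* Suppose that a boundary point $z_0$ is not in $S$. Since the boundary has measure zero, there is a point $z_1\in S$ interior to $C$. Prolong the segment from $z_0$ to $z_1$ slightly, to another interior point $z_2$.

Let $\Gamma=H_1\cap\cdots\cap H_r$ be a narrow closed simplicial cone with apex $z_2$, containing $z_0$ and $z_1$ in its interior. A supporting hyperplane of $C$ at $z_0$ cuts across this cone. Thus, as the cone narrows, $\Gamma\cap C$ shrinks to $[z_0,z_2]$. Every point of this segment except $z_0$ is interior to $C$, and $S$ misses a neighbourhood of $z_0$. We may therefore arrange that $\Gamma\cap C$ is bounded and $\Gamma\cap S$ is interior to $C$.

Put $K=H_1\cap\cdots\cap H_{r-1}$, and write $H_r=\{g\geqslant0\}$ with $g$ affine. The set $C_K\cap H_r$ is compact and contains $z_1$. Hence $g$ attains its maximum over $C_K$ at an extreme point $z$. By Lemma 4, $z\in\Gamma\cap S$, so $z$ is interior to $C$. Put $m=z$ and choose $v$ to balance $K$, by Lemma 3(b). Lemma 4(a) gives $b(m)=0$, a contradiction.

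For the last assertion, take a point interior to $K\cap C$. Some line through it is parallel to all the hyperplanes bounding $K$. This line leaves $C$ at two boundary points, which lie in $S$ and in the interior of $K$. They belong to $S_K$, so the original point belongs to $C_K$. Taking closures gives $K\cap C\subset C_K$, and the reverse inclusion is immediate. ∎

*Lemma 8.* If the family is continuous, then $C$ contains a line.

*Proof.* Suppose not. We first find an intersection $K_0$ of at most $r-2$ closed half-spaces such that $K_0\cap C$ has non-empty interior and has a *corner*. By this we mean a point $z\in K_0\cap C$ for which some linear function $g$ satisfies

$$g(x-z)\geqslant|x-z|\qquad(x\in K_0\cap C). \tag{4.3}$$

For $r=2$, take $K_0=\mathbb R^2$. A segment joining two extreme points of $C$ cannot meet the interior: placing $m$ on it and taking $v$ perpendicular would give $b(m)=0$ by Lemma 4(a). So $C$ has at most three extreme points. It is therefore a polygon, possibly unbounded, and any vertex is a corner.

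For $r\geqslant3$, the absence of lines allows us to choose a closed half-space $K_0$ such that $K_0\cap C$ is bounded and the bounding hyperplane $\Pi$ meets the interior of $C$. By Lemma 7, $C_{K_0}=K_0\cap C$. The extreme points of the section $\Sigma=\Pi\cap C$ are thus extreme in $C_{K_0}$.

Choose $r$ affinely independent extreme points of $\Sigma$. Suppose the flat $F$ through $r-1$ of them meets the relative interior of $\Sigma$. Put $m$ at such a point, and choose $v$ orthogonal to the directions of $F$ and to $m_{K_0}-m$. These are only $r-1$ conditions. Then $K_0$ is balanced and $\xi=0$ on $F$, so Lemma 4(a) gives $b(m)=0$. This contradiction shows that $\Sigma$ is the simplex spanned by the chosen points.

Let $z$ be a vertex of $\Sigma$, and take $y\in C\setminus K_0$. For $x\in K_0\cap C$, the segment $[x,y]$ meets $\Sigma$ at a point $x'$, and

$$x-z=(1+\lambda)(x'-z)+\lambda(z-y)\quad\text{for some }\lambda\geqslant0.$$

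Thus $x-z$ lies in the cone generated by $z-y$ and the $r-1$ edges of $\Sigma$ at $z$. These vectors are linearly independent, so $z$ is a corner.

In either case, put $K_\delta=K_0\cap\{g(x-z)\leqslant\delta\}$ for $0<\delta\leqslant1$. By (4.3), $K_\delta\cap C$ has diameter at most $2\delta$. By convexity it contains a ball of radius $c\delta$, with $c>0$ independent of $\delta$. It equals $C_{K_\delta}$ by Lemma 7.

Fix $\phi$, and use Lemma 3(b) to choose a unit vector $v$ balancing $K_\delta$. Since $\xi$ has conditional mean zero, $|\xi|\leqslant2\delta$ on $C_{K_\delta}$. By Lemma 4(b), $0\leqslant b\leqslant8\delta^2$ on the ball. Hence $Db=O(\delta)$ and $b(m)=O(\delta)$. But $b(m)$ is at least the smallest eigenvalue of $V$, a contradiction as $\delta\to0$. ∎

### 4.3. *Continuous Families: Normality*

*Lemma 9.* Suppose the family is continuous, $r=2$ and $C=\mathbb R\times I$ for an interval $I$. Write $Z=(X,Y)$. Then $I=\mathbb R$, and $Y$ is normally distributed for every $\phi$.

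*Proof.* Write $\phi=(\theta,\tau)$ and take $v=(0,1)$, so that $\xi=Y-EY$. Being non-negative on $C$, a variance bound does not depend on the first coordinate. Thus $b=\operatorname{var}Y+\gamma\xi$, where $\gamma$ is locally bounded in $\phi$.

We show first that a balanced half-plane $H$, with $0<P(H)<1$, is independent of $Y$. Fix $\theta$ and put $p(\tau)=P_{(\theta,\tau)}(H)$. Then $p'=E(\xi;H)$ and $p''-\gamma p'=E(\xi^2-b;H)$. Applying (3.7) to $H$ and $H^c$ gives

$$-\frac{p'^2}{1-p}\leqslant p''-\gamma p'\leqslant\frac{p'^2}{p}. \tag{4.4}$$

Hence $|p''|\leqslant c|p'|$ on compact intervals. By Gronwall's inequality, if $p'$ vanishes once then $p$ is constant. Uniqueness of Laplace transforms now gives $P(H\mid Y)=P(H)$.

Next fix $\phi$ and $q\in(0,1)$. For each outward normal there is a half-plane $H$ of probability $q$, unique up to a null set. Since lines have probability zero, $E(\xi;H)$ is continuous in the normal. It has opposite signs for the normals $(0,1)$ and $(0,-1)$. Some half-plane $\{X\leqslant\alpha_q+\beta_qY\}$ of probability $q$ is therefore balanced, and

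$$P(X\leqslant\alpha_q+\beta_qy\mid Y=y)=q \tag{4.5}$$

for almost every value $y$ of $Y$. Use (4.5) for all rational $q$ and take limits from the left. Outside one null set of values of $y$, the conditional quantile function of $X$ is then affine in $y$.

The conditional law of $X$ is consequently that of $\alpha(U)+\beta(U)y$, where $U$ is uniform on $(0,1)$. Both coefficients are square integrable, since the conditional second moment is finite at two distinct values of $y$. The conditional mean is affine in $y$, and the conditional variance is a quadratic with leading coefficient $\operatorname{var}\beta(U)$.

These conclusions hold for every $\phi$, and

$$\frac{\partial}{\partial\theta}E(X\mid Y=y)=\operatorname{var}(X\mid Y=y). \tag{4.6}$$

Taking difference quotients along a sequence shows that the conditional variance is also affine in $y$. Hence $\beta(U)$ is a constant $\beta$, and $X-\beta Y$ is independent of $Y$.

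Let $F$ be the distribution function of $X-\beta Y$. It is absolutely continuous, so $F'(s)$ exists and is positive at some $s$. For $H_\varepsilon=\{X-\beta Y\leqslant s+\varepsilon Y\}$ we have $P(H_\varepsilon\mid Y)=F(s+\varepsilon Y)$. The difference quotients of $F$ at $s$ are bounded, so dominated convergence gives

$$E(\xi^2-b;H_\varepsilon)=\varepsilon F'(s)E\{(\xi^2-b)\xi\}+o(\varepsilon),\qquad E(\xi;H_\varepsilon)=O(\varepsilon).$$

Also $P(H_\varepsilon)\to F(s)>0$. Since (3.7) holds for both signs of $\varepsilon$, we conclude that $E\{(\xi^2-b)\xi\}=0$. Writing $k(\tau)=\log a(\theta,\tau)$, this says that

$$b(y)=k''+\frac{k'''}{k''}(y-k'). \tag{4.7}$$

Suppose that $I$ has a finite endpoint. After reflection and translation, its left endpoint is $0$, and the range of $\tau$ extends to $-\infty$. By (4.7), the inequality $b(0)\geqslant0$ says that the positive function $k''/k'$ is non-increasing. It follows that $k'$ decays at least exponentially as $\tau\to-\infty$, so $k$ has a finite limit. But $a(\theta,\tau)\to0$, because the line $Y=0$ has measure zero. This is a contradiction.

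Thus $I=\mathbb R$. Non-negativity of (4.7) now forces $k'''=0$ for all $\tau$, and $Y$ is normal. ∎

### 4.4. *Completion of the Proof*

*Proof of Theorem 2.* For the normal family, $P_\phi(K)$ is the convolution of a normal density with the indicator of $K$, evaluated at the mean. A convolution of log-concave functions is log-concave (Prékopa, 1973), so $L$ is concave in $\phi$. For the multinomial family, $L$ is concave in the category probabilities. Thus (iv) implies (i). Clearly (i) implies (ii), and (ii) implies (iii) by Theorem 1.

Assume (iii). A discrete family is multinomial by Lemmas 5 and 6. For a continuous family, let $N$ be the space of directions of lines contained in $C$. Every variance bound is constant along $N$, by Lemma 1(a).

We may project out any subspace $N_0$ of $N$. To see this, choose coordinates $z=(z',z'')$ with $N_0=\{z'=0\}$, and fix the component $\phi''$ of the parameter. The laws of $Z'$ form a regular continuous family whose convex support is the projection of $C$. This family has variance bounds, as is seen by applying (2.5) to cylinders and to vectors $v=(v',0)$.

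If $N$ had codimension at least two, projecting out $N$ would contradict Lemma 8. If it had codimension one, projecting out all but one of its directions would give convex support $\mathbb R\times I$ with $I\ne\mathbb R$, contrary to Lemma 9. Hence $C=\mathbb R^r$.

Every non-zero linear form in $Z$ can now serve as $Y$ in a two-dimensional projection. By Lemma 9 each such form is normal, so $Z$ is normal. A natural exponential family with one normal member is the normal family with that covariance matrix. ∎

*Corollary 1.* Under the assumptions of Theorem 2, only the normal and multinomial families admit a diffeomorphism of $\Omega$ onto a convex set which makes every $\ell_K$ concave.

*Corollary 2.* Under the same assumptions, $V-V_K$ is positive semidefinite for every $\phi$ and every cell $K$ if and only if the family is normal.

*Proof.* Concavity in any such parameterization implies (i), which proves Corollary 1. The condition of Corollary 2 says that every $\ell_K$ is concave in $\phi$, so it remains only to exclude the multinomial. Give two vertices the same small probability and put almost all the mass on a third. Then $V$ tends to zero, while $V_K$ stays fixed and non-zero for the edge joining the first two. ∎

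For the normal distribution, the inequality in Corollary 2 is a case of that of Brascamp and Lieb (1976). The corollary supplies a converse within the class considered here.

## 5. EXAMPLES

### 5.1. *Counts and Contingency Tables*

The behaviour in Table 1 does not depend on special features of the Poisson distribution. By Theorem 2, traps occur for two or more independent binomial or negative-binomial variables with known indices. They also occur for the vector of counts from two or more multinomial trials with at least three categories, although a single trial admits none.

For one unit drawn from a contingency table, a log-linear model with $r\geqslant2$ identifiable parameters is a discrete family. It is free of traps exactly when its sufficient statistic takes $r+1$ values. In other words, the model must be saturated once categories with the same sufficient statistic are merged.

### 5.2. *Grouping with Truncation*

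Section 4.2 of Dempster *et al.* (1977) treats grouping and truncation together. Consider a normal distribution in $r\geqslant2$ dimensions with known covariance matrix. Grouping into convex cells leaves the log-likelihood concave. So does truncation to a fixed region when the retained observations are exact, since the truncated distributions again form a regular natural exponential family.

Suppose, however, that the retained region and its complement both have positive volume. The truncated family is then continuous but not normal. By Theorem 2, for *every* such region, some grouped sample gives a local maximum of the likelihood that is not global. This holds even for a half-space or a rectangle, and however small the excluded region may be.

The same theorem gives traps for two or more independent gamma variables with known shapes.

### 5.3. *One Dimension*

If $Z$ has a log-concave density on the line, then $\operatorname{var}(Z\mid Z>c)$ is non-increasing in $c$ and $\operatorname{var}(Z\mid Z\leqslant c)$ is non-decreasing (Heckman and Honoré, 1990, Proposition 1). Exponential tilting and restriction to an interval preserve log-concavity. Applying the result at each end of an interval $K$ gives $V_K\leqslant V$, so $L$ is concave.

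There is thus an infinite-dimensional class of families without traps when $r=1$. A single exponential variable belongs to this class, whereas a pair of independent exponential variables admits traps.

### 5.4. *Limits of the Result*

Convexity here refers to the space of the sufficient statistic. Theorem 2 does not cover mixed families or families carried by a curved surface. In particular it does not cover a single normal observation with both mean and covariance matrix unknown.

The theorem also concerns all possible samples. Each sample constructed in Theorem 1 has positive probability under every $\phi$, for suitable partitions assigned to the units, but we give no estimate of that probability. We have not determined which families admit spurious maxima of the expected log-likelihood under a correctly specified model.
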